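\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A phase transition for the value of inside information\\ in a Volterra market with rough memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2020):} 60H20, 60G22, 60G44, 91G10, 93E20

\paragraph{Keywords:} Stochastic Volterra equation; inside information; Donsker delta functional; viable market; logarithmic utility; phase transition.

\begin{abstract}
We consider an insider whose wealth solves a linear stochastic Volterra equation with kernel $t^{H-1/2}$, $0<H<1/2$, driven by a Brownian motion with constant drift. The wealth must stay nonnegative. She knows in advance the value of the Brownian motion at a fixed time before trading ends. Without memory, such knowledge gives infinite logarithmic utility. We prove that there is a critical index $H_c\in(0,1/2)$: for $H<H_c$ her optimal utility is finite, and for $H>H_c$ she can reach any prescribed wealth with probability one. For general signals satisfying Jacod's condition before the revelation time, we show that an integral test on the conditional density rules out unbounded profits, and that the exponent $1/2-H$ in this test is best possible.
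\end{abstract}

\section{Introduction}

This paper concerns an insider whose wealth is given by the stochastic Volterra equation
\begin{equation}\label{X}
X(t)=1+\int_0^tK(t-s)\varphi(s)\,dW(s),\qquad K(t)=t^{-\beta},\qquad \beta=\tfrac12-H\in(0,\tfrac12).
\end{equation}
Here $W(t)=B(t)+\theta t$, $\theta$ is a constant, and $B$ is a one-dimensional Brownian motion with augmented filtration $\mathbb F=\{\mathcal F_t\}$. The control $\varphi$ is the amount invested in the risky asset. With $\varphi=\Pi X$, this is the Volterra market of Agram and {\O}ksendal \cite{AO} and Draouil \cite[Section 7]{D}, with a fractional kernel in place of their bounded $C^1$ kernels.

The insider knows from the start an $\mathcal F_1$-measurable random variable $Z$, the \emph{signal}. Her filtration $\mathbb H=\{\mathcal H_t\}$ is the right-continuous version of $\mathcal F_t\vee\sigma(Z)$. The signal becomes public at time $1$, and trading ends at a time $T>1$. Throughout we assume Jacod's condition before time $1$:
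\begin{equation}\label{Jacod}
P(Z\in dz\mid\mathcal F_t)=p(t,z)\,P(Z\in dz),\qquad t<1.
\end{equation}
Then $W$ is an $\mathbb H$-semimartingale on $[0,1)$. We put $\Lambda(t)=p(t,Z)$.

\begin{definition}
A \emph{portfolio} is an $\mathbb H$-progressive process $\varphi$ with $\int_0^t\varphi^2ds<\infty$ a.s.\ for $t<1$. It is \emph{solvent}, written $\varphi\in\mathcal S_H$, if $X\ge0$ a.e.\ on $[0,1)\times\Omega$. It is \emph{admissible}, written $\varphi\in\mathcal A_H$, if the gain $N(t)=\int_0^t\varphi\,dW$ has a finite limit as $t\uparrow1$, if $\int_1^TK(T-s)^2\varphi(s)^2ds<\infty$ a.s., and if $X\ge0$ a.e.\ on $[0,T]\times\Omega$.
\end{definition}

Integrals across time $1$ are improper integrals. Since $K$ is locally square integrable, $X(t)$ is defined for almost every $t$, and also for $t=T$ when $\varphi\in\mathcal A_H$. We put no bound and no penalty on the positions.

We call the market \emph{viable} if $\{X(T):\varphi\in\mathcal A_H\}$ is bounded in probability. This is the condition of no unbounded profit with bounded risk in \cite{KK}. At the other extreme, the insider has \emph{sure profits} if for every $A>0$ there is $\varphi\in\mathcal A_H$ with $X(T)\ge A$ a.s.

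\begin{problem}\label{prob}
Decide for which $H$ and $Z$ the market is viable, and for which the value
\[
J^*=\sup_{\varphi\in\mathcal A_H}\E[\log X(T)]
\]
is finite.
\end{problem}

For $K\equiv1$, Pikovsky and Karatzas \cite{PK} showed that $Z=B(1)$ gives $J^*=\infty$. More generally, the additional utility is the Shannon information carried by $Z$ \cite{AIS}, which is infinite for every signal with a continuous law. Rough memory changes this. Our main results are as follows.

\begin{enumerate}
\item[(a)] Let $Z=Z_\rho:=\int_0^1(1-s)^{\rho-1/2}dB(s)$ with $\rho>0$, so that $Z_{1/2}=B(1)$. There is $H_c(\rho)\in(0,\frac12)$ such that $J^*<\infty$ for $H<H_c$, and the insider has sure profits for $H>H_c$. When $\theta=0$, $J^*$ is finite if and only if $H<H_c$ (Theorem \ref{main}).
\item[(b)] For the same signals and $\theta=0$, the value at a horizon $t<1$ is $\lambda\log\frac1{1-t}+O(1)$, whereas the Shannon information is $\rho\log\frac1{1-t}$. For fixed $\rho$ we have $\lambda=H^{1/2+o(1)}$ as $H\to0$ (Theorem \ref{rate}).
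\item[(c)] For any signal satisfying \eqref{Jacod}, the market is viable if $\int_0^1(1-t)^{-H-1/2}\Lambda(t)dt<\infty$ a.s. So the growth $\Lambda(t)=O((1-t)^{-\rho})$ is always harmless when $\rho<\frac12-H$. For every $\rho>\frac12-H$, some signal with this growth gives sure profits (Theorems \ref{test} and \ref{sharp}).
\end{enumerate}

Theorem \ref{regular} extends the phase transition to non-Gaussian signals that are revealed at a regular rate. We do not compute $H_c$, and we do not decide viability at $H=H_c$.

\section{The Donsker delta functional}

Earlier work obtained finite values by blurring the signal with noise \cite{CIKN} or by penalizing the portfolio \cite{HO}. Draouil and {\O}ksendal found that the infinite value persists in a market with delay \cite{DO2} and under a class of progressive information flows \cite{DO3}. The Donsker delta method of \cite{DO1}, carried over to Volterra equations in \cite{D}, applies to horizons before the revelation time. We start from the same object, but follow it up to that time.

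The Donsker delta functional $\delta_Z(z)$ is characterized by $\int g(z)\delta_Z(z)dz=g(Z)$. When its conditional expectations are ordinary random variables,
\[
p(t,z)=\E[\delta_Z(z)\mid\mathcal F_t]\big/\E[\delta_Z(z)].
\]
We only need \eqref{Jacod} and the following standard consequence \cite{J}. There is an $\mathbb H$-predictable process $\gamma$, locally square integrable on $[0,1)$, such that $\tilde B=B-\int_0^\cdot\gamma\,ds$ is an $\mathbb H$-Brownian motion on $[0,1)$ and $1/\Lambda=\mathcal E(-\int\gamma\,d\tilde B)$. Here $\mathcal E$ is the stochastic exponential. Put $\alpha=\theta+\gamma$ and $D(t)=\exp(-\theta B(t)-\theta^2t/2)$. Then
\begin{equation}\label{defl}
dW=d\tilde B+\alpha\,dt,\qquad D/\Lambda=\mathcal E\Big(-\int\alpha\,d\tilde B\Big).
\end{equation}
In particular, $(1+\int\zeta\,dW)D/\Lambda$ is a local martingale on $[0,1)$ for every portfolio $\zeta$.

We shall work in the logarithmic time $\tau=\log\frac1{1-s}$, which we indicate by a subscript. Thus $X_\tau=X(1-e^{-\tau})$, and we write $\mathcal G_\tau=\mathcal H_{1-e^{-\tau}}$. Define
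\[
\hat B_\tau=\int_0^s\frac{d\tilde B(r)}{\sqrt{1-r}},\qquad a_\tau=\sqrt{1-s}\,\alpha(s),\qquad \langle h\rangle_\tau=\frac1\tau\int_0^\tau h_\sigma\,d\sigma .
\]
Then $\hat B$ is a $\{\mathcal G_\tau\}$-Brownian motion.

For example, let $Z=Z_\rho$ and $\xi_\tau=\sqrt{2\rho}\,(1-s)^{-\rho}\int_s^1(1-r)^{\rho-1/2}dB(r)$. This is a stationary Ornstein--Uhlenbeck process with covariance $e^{-\rho|\tau-\sigma|}$. The Gaussian conditional density gives
\begin{equation}\label{gauss}
\Lambda_\tau=\exp\big(\rho\tau+\tfrac12\xi_0^2-\tfrac12\xi_\tau^2\big),\qquad a_\tau=\sqrt{2\rho}\,\xi_\tau+\theta e^{-\tau/2}.
\end{equation}

\section{Transforming the insider problem to a growth problem}

For $s<t$ define the \emph{forward wealth}
\begin{equation}\label{Theta}
\Theta(s,t)=1+\int_0^sK(t-r)dN(r)=1+K(t-s)N(s)+\int_0^sK'(t-r)N(r)dr ,
\end{equation}
and put $M(s)=\Theta(s,1)$ for $s<1$. So $\Theta(s,t)$ is the wealth at time $t$ if trading stops at time $s$. It is jointly continuous on $\{s<t\}$. Such forward processes are a standard tool, see \cite{VZ}. Set $X=1$ on $(-\infty,0)$, and consider the probability densities
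\[
g_r(v)=c_\beta\,\frac{r^{1-\beta}v^{\beta-1}}{r+v},\qquad v>0,\quad r>0,\quad c_\beta=\frac{\sin\pi\beta}{\pi}.
\]
Part (i) of the next lemma is a pathwise form of the prediction formula for fractional Brownian motion \cite{NP}. Nonnegativity results like (iii) appear in \cite{ALP}.

\begin{lemma}\label{fwd}
(i) For every portfolio, a.s., for almost every $s<1$ and all $t>s$,
\begin{equation}\label{pred}
\Theta(s,t)=\int_0^\infty X(s-v)\,g_{t-s}(v)\,dv .
\end{equation}
For $\varphi\in\mathcal A_H$ this holds for almost every $s<T$.

(ii) Let $\varphi\in\mathcal S_H$. Then $\Theta(s,t)>0$ for all $s<1$ and $t>s$, and $M(s)\ge c(1-s)^{1-\beta}$ with $c=c(\beta)>0$. Moreover,
\begin{equation}\label{harnack}
q^{1-\beta}\le Y^q(s):=\frac{\Theta(s,s+q(1-s))}{M(s)}\le q^{-\beta},\qquad 0<q\le1 .
\end{equation}
Stopping $\varphi$ at a stopping time with values in $[0,1)$ gives an admissible portfolio.

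(iii) If $X$ is continuous on $[0,1)$ and $\varphi=0$ whenever $X\le0$, then $\varphi\in\mathcal S_H$.
\end{lemma}

\dproof
(i) By the stochastic Fubini theorem \cite{V}, the convolution $K*N$ is locally absolutely continuous away from time $1$, with derivative $X-1$. If $\varphi\in\mathcal A_H$, then $K*N$ is continuous at $1$ and $X\ge0$, so $K*N$ is absolutely continuous on $[0,T]$.

Let $\ell(v)=c_\beta v^{\beta-1}$. Two beta integrals give $K*\ell=1$ and $K*g_r=K(r+\cdot)$. The first implies $N=\ell*(X-1)$ a.e. The second implies $\ell*K(r+\cdot)=\int_0^\cdot g_r$, and after differentiation
\[
g_r(v)=K(r)\ell(v)+\int_0^vK'(r+y)\ell(v-y)dy .
\]
Inserting $N=\ell*(X-1)$ in \eqref{Theta} gives \eqref{pred}.

(ii) By \eqref{pred} and continuity, $\Theta(s,t)\ge\int_s^\infty g_{t-s}(v)dv$. This gives the first two claims, and hence the last one. For \eqref{harnack}, observe that
\[
g_{qr}(v)/g_r(v)=q^{1-\beta}(r+v)/(qr+v)\in[q^{1-\beta},q^{-\beta}].
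\]

(iii) Here \eqref{pred} holds for every $s<1$, by continuity. Suppose the minimum of $X$ on some $[0,s_0]$ is negative and is attained at $t$. Then $N$ is constant on an interval $[s,t]$ with $s<t$, so $X(t)=\Theta(s,t)$. By \eqref{pred} this is strictly larger than the minimum, a contradiction.
\fproof

We shall use feedback portfolios $\varphi=b\,F(X,M)$, with $F$ Lipschitz and $b$ progressive and bounded on compact subsets of $[0,1)$. The resulting system for $(X,M)$ has a unique continuous solution on $[0,1)$. Indeed, after stopping when $\int\alpha^2ds$ reaches $n$, the Cauchy--Schwarz inequality bounds the drift term in the same way as the martingale term. Picard iteration and Kolmogorov's criterion then apply as usual. Taking $F=X^+$ in (iii), we see that every bounded fraction $\Pi$ gives a solvent portfolio. Solvency is therefore already implicit in the parametrization of \cite{AO,D}.

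The next lemma turns Problem \ref{prob} into the question of whether $M_\tau$ can grow faster than $e^{\beta\tau}$. Put
\[
R=\int_0^1(1-s)^{\beta-1}M(s)\,ds=\int_0^\infty e^{-\beta\tau}M_\tau\,d\tau .
\]

\begin{lemma}\label{bank}
There are $c,C>0$, depending only on $\beta$ and $T$, with the following properties.

(i) If $\varphi\in\mathcal A_H$, then $X(T)\le C(1+R)\,\zeta D(1)/D(T)$, where $\zeta\ge0$ and $\E\zeta\le1$.

(ii) If $\varphi\in\mathcal S_H$ is stopped at a finite logarithmic stopping time $\tau$, then
\[
X(T)\ge c\Big(e^{-\beta\tau}M_\tau+\int_0^\tau e^{-\beta\sigma}M_\sigma d\sigma\Big).
\]

Consequently, the market is viable if and only if $\{R:\varphi\in\mathcal S_H\}$ is bounded in probability. There are sure profits if some $\varphi\in\mathcal S_H$ has $\sup_\tau e^{-\beta\tau}M_\tau=\infty$ a.s.
\end{lemma}

\dproof
Let $w(s)=((1-s)/(T-s))^\beta$. Then $d_s\Theta(s,T)=w\,dM$, so for $s<1$
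\[
\Theta(s,T)=1-w(0)+w(s)M(s)+\int_0^sM(r)(-w'(r))dr .
\]
We have $w(0)<1$, and $-w'(r)$ is comparable to $(1-r)^{\beta-1}$. This proves (ii).

If $\varphi\in\mathcal A_H$, the left side converges as $s\uparrow1$. Hence $R<\infty$ and $wM$ converges. Its limit is $0$, because $R<\infty$. Thus $0<\Theta(1,T)\le C(1+R)$. On $[1,T]$ we have $\mathbb H=\mathbb F$, and $D\,\Theta(\cdot,T)$ is a local martingale, nonnegative by \eqref{pred}. So (i) holds with $\zeta=D(T)X(T)/(D(1)\Theta(1,T))$.

The criterion for viability follows from (i), (ii) and monotone convergence. For sure profits, stop when $e^{-\beta\tau}M_\tau\ge A/c$ for the first time.
\fproof

Let $\mathcal M_H$ be the set of processes $M$ generated by solvent portfolios. In logarithmic time, \eqref{X} reads
\[
X_\tau=1+\int_0^\tau k_\beta(\tau-\sigma)\,dM_\sigma,\qquad k_\beta(\tau)=(1-e^{-\tau})^{-\beta}.
\]
Hence a process $M=1+\int\zeta\,dW$ belongs to $\mathcal M_H$ if and only if
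\begin{equation}\label{cone}
\tau\mapsto\tau+\big(k_\beta*(M-1)\big)(\tau)\quad\text{is a.s.\ nondecreasing.}
\end{equation}
In particular, $\mathcal M_H$ is convex.

\begin{lemma}\label{mono}
If $H<H'$, then $\mathcal M_H\subset\mathcal M_{H'}$. Hence every signal has a critical index $H_c\in[0,\frac12]$, independent of $T$, such that the market is viable for $H<H_c$ and is not viable for $H>H_c$.
\end{lemma}

\dproof
Let $\beta'=\frac12-H'$. Let $\mu$ be the probability density on $(0,\infty)$ proportional to $e^{-(1-\beta)\tau}(1-e^{-\tau})^{\beta-\beta'-1}$. The Laplace transform of $k_\beta$ is $\Gamma(z)\Gamma(1-\beta)/\Gamma(z+1-\beta)$, and comparing transforms gives $k_{\beta'}=\mu*k_\beta$. So the two wealth processes with the same $M$ satisfy $X'-1=\mu*(X-1)\ge-1$ in logarithmic time. For fixed $M$, the variable $R$ increases with $H$. Now apply Lemma \ref{bank}.
\fproof

\section{Sufficient conditions for viability}

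The first condition involves only the size of the conditional density.

\begin{theorem}\label{test}
The market is viable if
\begin{equation}\label{int}
\int_0^1(1-t)^{-H-1/2}\Lambda(t)\,dt<\infty\quad\text{a.s.}
\end{equation}
\end{theorem}

\dproof
For $\varphi\in\mathcal S_H$, the process $S=MD/\Lambda$ is a positive local martingale starting at $1$. Hence $P(\sup S>y)\le1/y$. The variable $R$ is at most $\sup S\cdot\sup_{[0,1]}D^{-1}$ times the integral in \eqref{int}, and only the first factor depends on $\varphi$. Apply Lemma \ref{bank}.
\fproof

By \eqref{gauss}, condition \eqref{int} fails for $Z=B(1)$, whatever $H$ is. However, the proof used only $M>0$. To go further we use solvency at all times.

Define the \emph{exposure} $u_\tau=(1-s)^{H}\varphi(s)/M(s)$, so that
\begin{equation}\label{logM}
d\log M=u\,d\hat B+(ua-\tfrac12u^2)\,d\tau .
\end{equation}
An exposure $u$ gives the curve $q\mapsto Y^q$ a quadratic variation of order $u^2\int_0^1q^{-2\beta}dq=u^2/(2H)$. The curve is nonnegative and has bounded integral, so it cannot absorb this for long unless $u$ is small. The following It\^o formula makes the idea precise. We write $Y^0=X/M$.

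\begin{lemma}\label{ito}
Let $\varphi\in\mathcal S_H$. Let $\chi\ge0$ be nondecreasing and absolutely continuous on $[0,1]$. Let $f\ge0$ be $C^1$ and piecewise $C^2$ on $[0,\infty)$, with $f'$ and $f''$ bounded. Then $\Phi=\int_0^1\chi(q)f(Y^q)dq$ satisfies
\begin{align*}
d\Phi={}&\Big[\Phi-\chi(0)f(Y^0)-\int_0^1(1-q)\chi'(q)f(Y^q)dq\Big]d\tau\\
&+Ju\,\big(d\hat B+(a-u)d\tau\big)+\tfrac12Iu^2d\tau,
\end{align*}
where
\[
J=\int_0^1\chi(q)f'(Y^q)(q^{-\beta}-Y^q)dq,\qquad I=\int_0^1\chi(q)f''(Y^q)(q^{-\beta}-Y^q)^2dq .
\]
\end{lemma}

\dproof
Fix $t<1$ such that $\int_0^tK(t-s)^2\varphi(s)^2ds<\infty$ a.s. Almost every $t$ has this property. Put $q=(t-s)/(1-s)$ and $Y=\Theta(s,t)/M(s)$. Since $d_s\Theta(s,t)=q^{-\beta}dM$, It\^o's formula gives, for $s\in[0,t]$,
\[
dY=(q^{-\beta}-Y)\,u\,\big(d\hat B+(a-u)d\tau\big).
\]
Also,
\[
\frac{\partial}{\partial s}\frac{\chi(q)}{1-s}=\frac{\chi(q)-(1-q)\chi'(q)}{(1-s)^2}.
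\]
Given $s_1<1$, apply It\^o's formula to $\chi(q)f(Y)/(1-s)$ on $[0,t\wedge s_1]$, and integrate over $t\in(0,1)$. The terminal values with $t>s_1$ give $\Phi(s_1)$. Those with $t\le s_1$ give $\int\chi(0)f(Y^0)d\tau$. In the remaining terms, exchange the order of integration and substitute $dt=(1-s)dq$.

The ordinary and stochastic Fubini theorems apply because $0\le q^{-\beta}-Y\le q^{-\beta}\in L^2(0,1)$, and $u$ and $a$ are locally square integrable. The term containing $\chi'$ has a constant sign, so Tonelli's theorem applies to it. It is finite because all the other terms are.
\fproof

\begin{theorem}\label{upper}
Let $H\le\frac14$, $0<\varepsilon\le1$ and
\[
m=\frac{\varepsilon}{200\sqrt{H\log(1/H)}} .
\]
For every $\varphi\in\mathcal S_H$ there is a positive local martingale $S$, with $S_0=1$, such that
\begin{equation}\label{key}
\log M_\tau\le1+2\log S_\tau+\int_0^\tau\big[2\varepsilon+8(|a_\sigma|-m)_+^2\big]d\sigma,\qquad\tau\ge0 .
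\end{equation}
In particular, the market is viable if $2\varepsilon+8\limsup_{\tau\to\infty}\langle(|a|-m)_+^2\rangle_\tau<\beta$ a.s.
\end{theorem}

\dproof
Put $b=1/H\ge4$ and $q_0=(2b)^{-1/\beta}\le\frac12$. Since $\beta\ge\frac14$, we have $q_0^{2H}\ge(2/H)^{-8H}\ge\frac1{64}$. Therefore
\begin{equation}\label{mass}
\int_0^{q_0}q^{-2\beta}dq=\frac{q_0^{2H}}{2H}\ge\frac1{128H}.
\end{equation}
Let $\nu$ be the probability measure on $(0,q_0)$ with density proportional to $q^{-2\beta}$, and put $\bar Y=\int Y^q\nu(dq)$. Define a concave function $\psi$ by
\[
\psi(0)=0,\qquad\psi'(y)=\frac1{\log b}\log\frac{b+y}{1+y}\in(0,1].
\]
We apply Lemma \ref{ito} to
\[
\Phi_1=\int_0^1\psi(Y^q)dq\qquad\text{and}\qquad\Phi_2=\int_0^1\nu((0,q])\,Y^q\,dq ,
\]
and denote the coefficients by $J_1,I_1$ and $J_2,I_2$. By \eqref{harnack}, each of $\Phi_1,\Phi_2,J_1,J_2$ lies in $[0,2]$. The square bracket in Lemma \ref{ito} is at most $2$ for $\Phi_1$, and at most $2-\bar Y/2$ for $\Phi_2$. Clearly $I_2=0$.

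To bound $I_1$, note that $-\psi''(y)\log b\ge(\frac1{1+y}-\frac1b)_+$. The right side vanishes for $y\ge b$. If $y\le b$ and $q\le q_0$, then $q^{-\beta}-y\ge q^{-\beta}/2$. By \eqref{mass} and Jensen's inequality,
\[
I_1\le-\frac1{512H\log b}\int\Big(\frac1{1+Y^q}-\frac1b\Big)_+\nu(dq)\le-\frac1{512H\log b}\Big(\frac1{1+\bar Y}-H\Big).
\]

Let $\Phi=\frac\varepsilon4(\Phi_1+\Phi_2)$ and $J=\frac\varepsilon4(J_1+J_2)$. Both take values in $[0,1]$. Put $\kappa=\varepsilon/(4096H\log b)$, so that $\kappa H\le\frac18$. Adding \eqref{logM}, we obtain
\begin{align*}
d(\log M+\Phi)\le{}&(1+J)u\,d\hat B\\
&+\Big[(1+J)ua-(\tfrac12+J)u^2+\varepsilon-\frac{\varepsilon\bar Y}8-\frac{\kappa u^2}{1+\bar Y}+\frac{u^2}8\Big]d\tau .
\end{align*}
Let $S=\mathcal E(\frac12\int(1+J)u\,d\hat B)$. Then
\[
(1+J)u\,d\hat B=2\,d\log S+\tfrac14(1+J)^2u^2d\tau,
\]
and $\frac14(1+J)^2-\frac12-J\le-\frac14$. Moreover,
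\[
\frac{\varepsilon(1+\bar Y)}8+\frac{\kappa u^2}{1+\bar Y}\ge2|u|\sqrt{\varepsilon\kappa/8}\ge2m|u| .
\]
It follows that
\[
d(\log M+\Phi-2\log S)\le\Big[2\varepsilon+2|u|(|a|-m)-\frac{u^2}8\Big]d\tau\le\big[2\varepsilon+8(|a|-m)_+^2\big]d\tau .
\]
Since $0\le\Phi\le1$, this proves \eqref{key}.

Under the last hypothesis, \eqref{key} bounds $R$ by $(\sup S)^2$ times a finite random variable that does not depend on $\varphi$. Viability follows as in Theorem \ref{test}.
\fproof

\section{Converse results}

We first construct a solvent portfolio with a guaranteed growth rate. For $\eta>0$ let $a^\eta=(-\eta)\vee(a\wedge\eta)$ and $G=aa^\eta-\frac12(a^\eta)^2\ge0$. Note that
\begin{equation}\label{G}
\eta|a|-\tfrac12\eta^2\le G\le\min(\eta|a|,\tfrac12a^2).
\end{equation}

\begin{theorem}\label{lower}
The feedback portfolio $\varphi(s)=(1-s)^{-H}a^\eta\,(X\wedge M)^+$ is solvent. Almost surely on the event $\{\limsup\langle G^2\rangle_\tau<\infty\}$,
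\[
\liminf_{\tau\to\infty}\frac{\log M_\tau}\tau\ge\liminf_{\tau\to\infty}\langle G\rangle_\tau-\frac{\eta}{\sqrt{2H}}\limsup_{\tau\to\infty}\langle G^2\rangle_\tau^{1/2}.
\]
\end{theorem}

\dproof
Solvency follows from Lemma \ref{fwd}(iii). The exposure is $u=a^\eta(Y^0\wedge1)$. Hence $|u|\le\eta$, $u(a-u)\ge0$ and
\begin{equation}\label{gain}
ua-\tfrac12u^2\ge G\,(Y^0\wedge1)=G-G\,(1-Y^0)_+ .
\end{equation}

Take $f(y)=(1-y)_+^2$ and $\chi(q)=1/(1-q)$. By \eqref{harnack}, we have $(1-Y^q)_+\le1-q$ and $q^{-\beta}-Y^q\le q^{-\beta}(1-q)$. These bounds cancel the singularity of $\chi$, so the proof of Lemma \ref{ito} applies unchanged. Since $(1-q)\chi'=\chi$, the square bracket equals $-f(Y^0)$. Also $-4\le J\le0$ and $\frac12I\le1/(2H)$. The process $\Phi$ is nonnegative and starts at $0$, so
\[
\int_0^\tau(1-Y^0)_+^2\,d\sigma\le\frac{\eta^2\tau}{2H}+\int_0^\tau Ju\,d\hat B .
\]
Stochastic integrals of bounded processes with respect to $\hat B$ are $o(\tau)$ a.s. The claim now follows from \eqref{logM}, \eqref{gain} and the Cauchy--Schwarz inequality.
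\fproof

Next we show that the exponent in Theorem \ref{test} is optimal. The first step is a lottery that an uninformed trader can play without becoming insolvent.

\begin{lemma}\label{lottery}
Let $\theta=0$. There is $c=c(\beta)>0$ such that, for every $A\ge2$, some solvent $\mathbb F$-adapted portfolio supported in $[0,\frac12]$ satisfies
\[
c/A\le P\big(M(\tfrac12)=A\big)\le\tfrac12 .
\]
\end{lemma}

\dproof
Use $\varphi=nX^+$ until $\varsigma=\frac12\wedge\inf\{s:M(s)=A\}$, and then stop. The process $M$ is a martingale with values in $(0,A]$. This gives the upper bound. By the It\^o isometry, it also gives $n^2\,\E\int_0^\varsigma X^2ds\le A^2$.

For $s\in[\frac14,\frac12]$ we have $g_{1-s}(v)\le2v^{\beta-1}$, and $\int_s^\infty g_{1-s}(v)dv\le1-2c$ for some $c=c(\beta)>0$. On the event $\{M(\frac12)<A\}$ we have $\varsigma=\frac12$, and \eqref{pred} gives
\[
4\int_{1/4}^{1/2}M(s)ds\le1-2c+C\int_0^\varsigma X(s)ds .
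\]
On the complementary event the left side is at most $A$. Taking expectations,
\[
1\le A\,P(M(\tfrac12)=A)+1-2c+CA/n .
\]
It remains to take $n$ large.
\fproof

\begin{theorem}\label{sharp}
Let $F:[0,1)\to[1,\infty)$ be nondecreasing, with $\limsup_{t\uparrow1}(1-t)^{1/2-H}F(t)=\infty$. Then there is a signal satisfying \eqref{Jacod}, with $\Lambda(t)\le F(t)$ for all $t<1$, for which the insider has sure profits.
\end{theorem}

\dproof
We let one Brownian motion run many almost independent lotteries. The signal will name a winning one.

Fix $h\in(0,1)$ and $A\ge2$. Write the portfolio of Lemma \ref{lottery} as a predictable functional $\varphi^\circ$ of the driving path. Let $\Gamma\subset C[0,\frac12]$ be its winning event, let $\varpi\in[c/A,\frac12]$ be the Wiener measure of $\Gamma$, and put $d=\lceil1/\varpi\rceil$. For $1\le j\le d$ let $r_j(v)=\operatorname{sign}\sin(2^{n+j}\pi v)$, and define
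\[
w^j(y)=h^{-1/2}\int_0^yr_j(v)\,d_vW(1-h+hv),\qquad0\le y\le\tfrac12 .
\]
As $n\to\infty$, the means and cross-covariances of these Gaussian processes tend to zero. Hence $(w^1,\dots,w^d)$ converges in law to $d$ independent Brownian motions. Each $w^j$ has a density with respect to Wiener measure that is bounded in $L^2$, uniformly in $n$. Approximating $\mathbf 1_\Gamma$ in $L^2$ by continuous functions with values in $[0,1]$, we see that the events $\{w^j\in\Gamma\}$ become independent in the limit, each with probability $\varpi$.

Let $Z'$ be the first $j$ with $w^j\in\Gamma$, and let $Z'=0$ if there is none. For large $n$,
\begin{equation}\label{code}
P(Z'=j)\ge\frac c{5A}\quad(0\le j\le d),\qquad P(Z'\ne0)\ge\frac12 .
\end{equation}
An insider who knows that $Z'=j\ne0$ uses
\[
\varphi(1-h+hv)=h^{-H}r_j(v)\,\varphi^\circ(v,w^j),\qquad 0\le v\le\tfrac12,
\]
and otherwise does not trade. By scaling, this portfolio is solvent, and $M(1-h/2)=A$ on $\{Z'\ne0\}$.

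Now choose $h_k\le h_{k-1}/2$ inductively, starting from $h_0=1$, so that with $A_k=4^kh_k^{-\beta}$,
\[
C_k:=\prod_{i=1}^k(5A_i/c)\le F(1-h_k).
\]
The assumption on $F$ makes this possible. Let $Z_k$ and $\varphi^k$ be the index and the portfolio just constructed for $(h_k,A_k)$. Let $Z$ be a real random variable that encodes $(Z_k)_{k\ge1}$.

The $Z_k$ depend on increments over nonoverlapping intervals, so they are independent. For $t\le1-h_{k+1}$, condition \eqref{Jacod} holds with
\[
p(t,z)=\frac{P(Z_1=z_1,\dots,Z_k=z_k\mid\mathcal F_t)}{P(Z_1=z_1,\dots,Z_k=z_k)}\le C_k ,
\]
by \eqref{code}. Also $p=1$ for $t\le1-h_1$. Thus $\Lambda\le F$.

The portfolio $\sum_{k\ge1}2^{-k}\varphi^k$ is solvent by linearity. On $\{Z_k\ne0\}$ it satisfies
\[
(h_k/2)^\beta M(1-h_k/2)\ge2^{k-\beta}.
\]
By the second Borel--Cantelli lemma, this happens for infinitely many $k$ a.s. Lemma \ref{bank} gives sure profits.
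\fproof

\section{Applications}

\subsection{Signals revealed at a regular rate}

\begin{theorem}\label{regular}
Suppose there are a constant $c>0$ and a deterministic function $\delta$, with $\delta(m)\to0$ as $m\to\infty$, such that a.s.
\[
\liminf_{\tau\to\infty}\langle|a|\rangle_\tau\ge c,\qquad\limsup_{\tau\to\infty}\langle(|a|-m)_+^2\rangle_\tau\le\delta(m)\quad(m>0).
\]
Then $0<H_c<\frac12$, and the insider has sure profits for all $H$ close to $\frac12$.
\end{theorem}

\dproof
Take $\varepsilon=\frac1{16}$ in Theorem \ref{upper}. As $H\to0$ we have $m\to\infty$. So $2\varepsilon+8\delta(m)<\frac14\le\beta$ for small $H$, and $H_c>0$.

The second assumption gives $\limsup\langle a^2\rangle_\tau\le C^2$ for some constant $C$. By \eqref{G}, the growth rate in Theorem \ref{lower} is at least
\begin{equation}\label{lin}
c\eta-\tfrac12\eta^2-C\eta^2/\sqrt{2H}.
\end{equation}
For a small fixed $\eta$, this is at least $c\eta/2$ for all $H\ge\frac14$. It therefore exceeds $\beta$ when $H$ is close to $\frac12$. Apply Lemma \ref{bank}.
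\fproof

\subsection{Bounds for Gaussian signals}

\begin{corollary}\label{bounds}
For $Z=Z_\rho$ we have $0<H_c<\frac12$ and $H_c\ge\frac12-\rho$. Moreover, $H_c=\frac12-\rho+o(\rho)$ as $\rho\to0$. With a universal constant $c>0$,
\[
\frac c{\rho\log^2\rho}\le H_c\le\frac6\rho\qquad\text{for }\rho\ge2 .
\]
\end{corollary}

\dproof
By \eqref{gauss} and the ergodic theorem, all the time averages above converge to the corresponding expectations for $a\sim N(0,2\rho)$. So Theorem \ref{regular} applies. If $\rho<\beta$, then \eqref{int} holds, and hence $H_c\ge\frac12-\rho$.

Take $\eta=\rho^{1/4}$ and let $\rho\to0$. Then $\E G=\rho+o(\rho)$ and $(\E G^2)^{1/2}\le\sqrt3\,\rho$. The growth rate in Theorem \ref{lower} is thus at least $\rho-o(\rho)$, uniformly in $H\ge\frac14$. This gives the asymptotic formula.

In \eqref{lin} we may take $c=\sqrt\rho$ and $C=\sqrt{2\rho}$. The choice $\eta=\sqrt H/2$ gives
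\begin{equation}\label{sqrt}
\liminf_{\tau\to\infty}\tau^{-1}\log M_\tau\ge\tfrac14\sqrt{\rho H}-\tfrac18H .
\end{equation}
This exceeds $\frac12$ if $\rho H\ge6$.

Finally,
\begin{equation}\label{tail}
\E(|a|-m)_+^2\le2\rho\,e^{-m^2/(4\rho)}.
\end{equation}
So Theorem \ref{upper} with $\varepsilon=\frac1{16}$ gives viability when $m^2>4\rho\log(128\rho)$. This holds for $H=c/(\rho\log^2\rho)$ if $c$ is small.
\fproof

\begin{remark}\rm
The singularity of the kernel is essential. Suppose instead that $K$ is positive and $C^1$ on $[0,T]$, and let $Z=B(1)$. Start trading at $s_0=1-\delta$, with gain
\[
N=\epsilon\Big(\frac{\Lambda D(s_0)}{\Lambda(s_0)D}-1\Big)\ge-\epsilon ,
\]
and stop when $N=A$. By \eqref{gauss}, this happens before time $1$. For small $\epsilon$ and $\delta$, formula \eqref{Theta} gives $X\ge0$ and $X(T)\ge A\min K$. So there are always sure profits.
\end{remark}

\section{Example: The Pikovsky--Karatzas insider and other Gaussian signals}

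Let $Z=Z_\rho$. We show that the transition at $H_c$ is sharp, and that it also decides whether $J^*$ is finite. Until Theorem \ref{main} we take $\theta=0$.

Here $p>0$, so we can use the following facts from \cite{A}. On each interval $[0,t]$ with $t<1$, the measure $P^*=\Lambda(t)^{-1}P$ is an equivalent probability. Under $P^*$, $B$ is a Brownian motion independent of $Z$, and every $\mathbb H$-local martingale is its initial value plus a stochastic integral with respect to $B$. Also $\mathcal H_t=\mathcal F_t\vee\sigma(Z)$.

Since $M/\Lambda$ is a positive local martingale under $P$, formula \eqref{gauss} gives, for $\varphi\in\mathcal S_H$ and $\tau\ge\sigma$,
\begin{equation}\label{shannon}
\E\log\frac{M_\tau}{M_\sigma}\le\rho(\tau-\sigma),\qquad\log\frac{M_\tau}{M_\sigma}\le\rho(\tau-\sigma)+\tfrac12\xi_\sigma^2+E_\sigma .
\end{equation}
Here $E_\sigma\ge0$ does not depend on $\tau$, and $P(E_\sigma>y\mid\mathcal G_\sigma)\le e^{-y}$. Define
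\[
v(\tau)=\sup_{\varphi\in\mathcal S_H}\E\log M_\tau,\qquad v(\tau,\xi_0)=\operatorname*{ess\,sup}_{\varphi\in\mathcal S_H}\E[\log M_\tau\mid\xi_0].
\]
Portfolios can be pasted along events in $\sigma(Z)=\sigma(\xi_0)$, so $\E v(\tau,\xi_0)=v(\tau)$. By stopping and \eqref{shannon},
\begin{equation}\label{lip}
0\le v(\tau)-v(\sigma)\le\rho(\tau-\sigma),\qquad0\le v(\tau,y)\le\rho\tau+\tfrac12y^2+1 .
\end{equation}

The problem is self-similar. Fix $s=1-e^{-\sigma}$. The process
\[
B'(r)=(1-s)^{-1/2}\big(B(s+(1-s)r)-B(s)\big)
\]
is a Brownian motion independent of $\mathcal F_s$. The signal $Z_\rho(B)$ is the sum of an $\mathcal F_s$-measurable variable and $(1-s)^\rho Z_\rho(B')$. The substitution $\varphi(s+(1-s)r)=(1-s)^{-H}\varphi'(r)$ preserves wealth. So every solvent portfolio has a \emph{copy} that starts at logarithmic time $\sigma$. Conversely, let $\varphi\in\mathcal S_H$ vanish before $\sigma$. Freezing the independent path $B|_{[0,s]}$ turns $\varphi$ into a solvent portfolio for $B'$, and therefore
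\begin{equation}\label{fresh}
\E[\log M_{\sigma+\tau}\mid\mathcal G_\sigma]\le v(\tau,\xi_\sigma).
\end{equation}

Because of the memory, the part of a solvent portfolio after time $\sigma$ need not be solvent on its own. We repair this by averaging over the starting time.

\begin{lemma}\label{restart}
Let $\varphi\in\mathcal S_H$ and $\sigma\ge0$.

(i) There is $\varphi'\in\mathcal S_H$, vanishing before $\sigma$, such that for $\tau\ge\sigma+1$ we have $M'_\tau\ge\frac23$ and
\[
\log M_\tau\le\log(3M'_\tau)+\int_\sigma^{\sigma+1}\log M_r\,dr .
\]

(ii) Stop $\varphi$ at $\sigma$. From $\sigma+1$ on, use $M_\sigma/2$ times a copy of a solvent portfolio with forward wealth $\tilde M$. The result is solvent, and its forward wealth at $\sigma+1+\tau$ is $M_\sigma(1+\tilde M_\tau)/2$.
\end{lemma}

\dproof
(i) For $\tau\ge\sigma$ put $\varphi'_\tau=\frac13\varphi_\tau\int_\sigma^{\tau\wedge(\sigma+1)}M_r^{-1}dr$. Write $\Theta_{r,\tau}$ for $\Theta$ in logarithmic time. Integration by parts and \eqref{harnack} give, for almost every $\tau>\sigma$,
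\[
X'_\tau=1+\frac13\int_\sigma^{\tau\wedge(\sigma+1)}\frac{X_\tau-\Theta_{r,\tau}}{M_r}\,dr\ge1-\frac13\int_0^1k_\beta(r)dr\ge0 .
\]
The last step uses $k_\beta(r)\le(r/2)^{-1/2}$ on $(0,1]$. In the same way,
\[
M'_\tau=\frac23+\frac13\int_\sigma^{\sigma+1}\frac{M_\tau}{M_r}\,dr\qquad(\tau\ge\sigma+1).
\]
Now apply Jensen's inequality.

(ii) By \eqref{harnack}, $\Theta_{\sigma,\tau}\ge(1-e^{-1})M_\sigma\ge M_\sigma/2$ for $\tau\ge\sigma+1$. Both claims follow by linearity.
\fproof

\begin{theorem}\label{rate}
Let $Z=Z_\rho$ and $\theta=0$. There is $\lambda=\lambda(H,\rho)\in[0,\rho]$ such that
\begin{equation}\label{O1}
|v(\tau)-\lambda\tau|\le\rho+\log3\qquad\text{for all }\tau\ge0 .
\end{equation}
The supremum of $\E\log X(t)$, over the solvent portfolios for which $X(t)$ is defined, equals $\lambda\log\frac1{1-t}+O(1)$ as $t\uparrow1$. For fixed $\rho$, the function $H\mapsto\lambda$ is nondecreasing and right-continuous, and $\lambda=H^{1/2+o(1)}$ as $H\to0$.
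\end{theorem}

\dproof
Lemma \ref{restart}(i), \eqref{fresh} and \eqref{lip} give $v(\sigma+\tau)\le v(\sigma)+v(\tau)+\rho+\log3$. Lemma \ref{restart}(ii) and \eqref{lip} give $v(\sigma+\tau)\ge v(\sigma)+v(\tau)-\rho-\log2$. Fekete's lemma yields \eqref{O1}.

Let $t=1-e^{-\tau}$ with $\tau\ge1$. By \eqref{harnack}, $\Theta_{\tau-1,\tau}/M_{\tau-1}\in[\frac12,2]$. Stopping at $\tau-1$ gives $X(t)=\Theta_{\tau-1,\tau}$. Further trading adds at most $\rho$ to the expected logarithm, because $\Theta(\cdot,t)/\Lambda$ is a nonnegative local martingale. This proves the statement about $X(t)$.

Since $\tau^{-1}\log M_\tau$ is bounded below for $\tau\ge1$, Fatou's lemma and \eqref{sqrt} give $\lambda\ge\frac14\sqrt{\rho H}-\frac18H$. For an upper bound when $H$ is small, take expectations in \eqref{key} with $\varepsilon=400\sqrt{\rho H}\log(1/H)$. Then $m^2=4\rho\log(1/H)$, and \eqref{tail} gives $\lambda\le2\varepsilon+16\rho H$. So $\lambda=H^{1/2+o(1)}$.

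Monotonicity follows from Lemma \ref{mono}. The bound \eqref{O1} is uniform in $H$, so it remains to show that $v(L)=v_H(L)$ is right-continuous in $H$ for each fixed $L$. Let $H_n\downarrow H$. Choose $M^n\in\mathcal M_{H_n}$, stopped at $L$, with $\E\log M^n_L\ge v_{H_n}(L)-1/n$. We work on $[0,L+1]$, where the $M^n$ are positive $P^*$-supermartingales.

Any sequence of nonnegative functions bounded in $L^1$ has forward convex combinations that converge a.e.\ to a finite limit \cite[Lemma A1.1]{DS}. So we can choose $\tilde M^n\in\operatorname{conv}(M^n,M^{n+1},\dots)$ converging $d\tau\otimes P^*$-a.e. By Fatou's lemma and regularization from the right, the limit agrees a.e.\ with a c\`adl\`ag $P^*$-supermartingale $\bar M$ with $\bar M_0\le1$. Since the $\tilde M^n$ are constant after $L$, we also have $\tilde M^n_L\to\bar M_L$ a.s. The suprema of the $\tilde M^n$ are bounded in probability. Hence $\tilde M^n\to\bar M$ in $L^1(d\tau)$, in probability.

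For $n\ge j$ we have $\tilde M^n\in\mathcal M_{H_j}$. Letting $n\to\infty$ and then $j\to\infty$, we find that $\bar M$ satisfies \eqref{cone} for the index $H$. By the Doob--Meyer decomposition and martingale representation, $\bar M=M-A$, where $M=1+\int\zeta\,dB$ and $A\ge0$ is nondecreasing. As $k_\beta*A$ is nondecreasing, $M$ also satisfies \eqref{cone}. So $M$, stopped at $L$, lies in $\mathcal M_H$.

By \eqref{shannon}, the variables $\log^+\tilde M^n_L$ are bounded in $L^2(P)$. The reverse Fatou lemma and concavity of the logarithm now give
\[
v_H(L)\ge\E\log\bar M_L\ge\limsup_n\E\log\tilde M^n_L\ge\lim_nv_{H_n}(L).
\]
\fproof

We can now solve Problem \ref{prob} for these signals.

\begin{theorem}\label{main}
Let $Z=Z_\rho$, for instance $Z=B(1)$. Let $\theta\in\mathbb R$ and $T>1$. The critical index does not depend on $\theta$ or $T$, and
\[
H_c=\sup\{H:\lambda(H,\rho)<\tfrac12-H\}\in(0,\tfrac12).
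\]
\begin{enumerate}
\item[(i)] If $H<H_c$, then the market is viable and $J^*<\infty$.
\item[(ii)] If $H>H_c$, then the insider has sure profits.
\item[(iii)] If $H=H_c$ and $\theta=0$, then $J^*=\infty$.
\end{enumerate}
\end{theorem}

\dproof
Under the equivalent measure $Q=D(T)P$, the process $W$ is a Brownian motion. The signals $Z_\rho(W)$ and $Z_\rho(B)$ differ by a constant. So under $Q$ we are in the case $\theta=0$, with the same filtration and the same portfolios. In Steps 1--3 we work under $Q$, unless stated otherwise.

\medskip\noindent
\emph{Step 1: if $\lambda<\beta$, the conclusion of (i) holds.}
Let $\varphi\in\mathcal S_H$ and $L\ge1$. Let $M^{(j)}$ be the process given by Lemma \ref{restart}(i) with $\sigma=jL$. Then
\[
\log\frac{M_{(j+1)L}}{M_{jL}}\le\Delta_j:=\log\big(3M^{(j)}_{(j+1)L}\big)+\sup_{jL\le r\le jL+1}\log\frac{M_r}{M_{jL}} .
\]
The variable $\Delta_j$ is nonnegative and $\mathcal G_{(j+1)L}$-measurable. By \eqref{shannon}, it is bounded in $L^8$, uniformly in $j$ and $\varphi$. By \eqref{fresh} and \eqref{shannon},
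\[
\E[\Delta_j\mid\mathcal G_{jL}]\le V(\xi_{jL}),\qquad V(y):=v(L,y)+\log3+\rho+\tfrac12y^2+1 .
\]
In view of \eqref{O1}, we can fix $L$ and $\delta>0$ such that $\bar V:=\E V(\xi_0)\le(\beta-2\delta)L$. For $nL\le\tau\le(n+1)L$ we then have
\[
\log M_\tau-(\beta-\delta)\tau\le\Xi_n-\delta Ln,
\]
where
\[
\Xi_n=\sum_{j<n}\big(\Delta_j-\E[\Delta_j\mid\mathcal G_{jL}]\big)+\sum_{j<n}\big(V(\xi_{jL})-\bar V\big)+\sup_{nL\le r\le(n+1)L}\log\frac{M_r}{M_{nL}} .
\]

We claim that $\|\Xi_n\|_8\le C\sqrt{n+1}$, with $C$ independent of $\varphi$. For the first sum this is Burkholder's inequality. For the last term it follows from \eqref{shannon}. For the second sum, let $\mathcal P$ be the transition operator of the Gaussian chain $(\xi_{jL})$. Its powers decay geometrically on centered functions in $L^2$, and by interpolation also in $L^8$. Hence $V-\bar V=f-\mathcal Pf$ for some $f\in L^8$. The second sum is thus a martingale plus a term bounded in $L^8$, and Burkholder's inequality applies again. Therefore
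\[
\E\sup_n(\Xi_n-\delta Ln)_+^2\le\E\,\Xi_0^2+\sum_{n\ge1}\frac{\E|\Xi_n|^8}{(\delta Ln)^6}\le C .
\]

Since $R\le\delta^{-1}\exp\sup_n(\Xi_n-\delta Ln)$, the variables $\log(1+R)$ are bounded in $L^2(Q)$. By the Cauchy--Schwarz inequality they are bounded in $L^1(P)$. Lemma \ref{bank}(i) now shows that $\log^+X(T)$ is bounded in $L^1(P)$ over $\mathcal A_H$. This gives both viability and $J^*<\infty$.

\medskip\noindent
\emph{Step 2: if $\lambda>\beta$, there are sure profits.}
Choose $L$ and a solvent portfolio, stopped at $L$, with $\E\log(\tilde M_L/2)>\beta(L+1)$. Use Lemma \ref{restart}(ii) repeatedly to chain copies of it that start at the times $j(L+1)$. The result is solvent, and
\[
\log M_{n(L+1)}\ge\sum_{j<n}\log\big(\tilde M^{(j)}_L/2\big),
\]
where $\tilde M^{(j)}$ is the forward wealth of the $j$th copy. The $j$th term is a fixed integrable function of the increments, after time $j(L+1)$, of the $\mathbb F$-Brownian motion $\tau\mapsto\int_0^{1-e^{-\tau}}(1-r)^{-1/2}dW(r)$. So the terms form a stationary ergodic sequence. By Birkhoff's theorem, $\sup_\tau e^{-\beta\tau}M_\tau=\infty$ a.s. Lemma \ref{bank} gives sure profits under $Q$, and hence under $P$.

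\medskip\noindent
\emph{Step 3: if $\lambda=\beta$ and $\theta=0$, then $J^*=\infty$.}
Choose $\varphi\in\mathcal S_H$ with $\E\log M_n\ge v(n)-1$. By Lemma \ref{restart}(i), \eqref{fresh} and \eqref{O1}, for $j=0,\dots,n-1$,
\[
\E\int_j^{j+1}\log M_r\,dr\ge v(n)-1-\log3-v(n-j)\ge\beta j-C .
\]
By Jensen's inequality, $\E\log\int_0^ne^{-\beta\tau}M_\tau d\tau\ge\log n-C'$, with $C'$ independent of $n$. Now stop at $n$, apply Lemma \ref{bank}(ii), and let $n\to\infty$.

\medskip\noindent
\emph{Conclusion.}
The function $H\mapsto\lambda-\beta$ is strictly increasing. By Steps 1 and 2 and Lemma \ref{mono}, it must be negative for $H<H_c$ and positive for $H>H_c$. This proves the formula for $H_c$, as well as (i) and (ii). Corollary \ref{bounds} gives $0<H_c<\frac12$. By right-continuity, $\lambda\ge\beta$ at $H_c$. So (iii) follows from Step 2 or Step 3.
\fproof

\begin{remark}\rm
A natural signal in this market is the future value $\int_0^1K(1-s)dB(s)$ of the Volterra noise. This is $Z_\rho$ with $\rho=H$. Since $\lambda\le\rho$, Theorem \ref{main} shows that its value $J^*$ is finite for every $H<\frac14$.
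\end{remark}

\end{document}
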